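# Necessary and Sufficient Conditions for the Elementary Theorems of Decision Theory

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: Admissible rule, Complete class, Minimax theorem, Unbounded loss, Doubling condition, Dominated variation.

**Abstract.** Suppose that the loss in a statistical decision problem is closed but not bounded from below, and that the risk set has a lower boundary point. The complete class theorem and the minimax theorem are known in this situation under the further hypothesis that the risk set is closed from below. We determine when that hypothesis can be removed. For an arbitrary parameter space and a loss satisfying a mild nondegeneracy condition, the theorems hold in every such dominated experiment if and only if the Bayes envelope of the loss satisfies a doubling inequality. If the inequality fails, some such experiment has no minimal complete class. We also solve the opposite problem, in which the experiment is fixed and the loss varies. For finitely many equivalent distributions, the necessary and sufficient condition is that the likelihood ratios have dominatedly varying tails in a multivariate sense. Cauchy location experiments satisfy this condition, and a pair of normal distributions with different means and a common variance does not.

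## 1. Introduction and Definitions.

A decision problem $(\Omega,D,R)$ is built from a loss and an experiment. If the loss is closed and bounded from below, the complete class theorem and the minimax theorem hold for every dominated experiment. For finite $\Omega$, Chaganty (1986) replaced the lower bound by the requirement that the risk set have a lower boundary point. He kept the hypothesis that the risk set is closed from below. Without a lower bound, this hypothesis no longer follows from closedness of the loss (see Example 2.9). We shall find the losses, and the experiments, for which it can be deleted.

Unless stated otherwise, $\Omega$ is an arbitrary nonempty set. The space $\mathbb R^\Omega$ carries the product topology and the coordinatewise order. Vectors are multiplied coordinatewise, so that $m\pi=(m_\theta\pi_\theta)_\theta$, while $m\cdot\pi=\sum m_\theta\pi_\theta$ and $|\pi|=\sum|\pi_\theta|$. The indicator of $J$ is $\mathbf 1_J$, and $\mathbf 1=\mathbf 1_\Omega$. Zero times infinity is zero.

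A *weight* is a nonnegative vector with finite support. A set is *increasing* if it contains every vector that lies above one of its points. When $\Omega=\{1,\dots,k\}$ we write $T=(0,\infty)^k$.

**Definition 1.1.** A *loss* is a nonempty, closed, convex, increasing set $\Lambda\subset\mathbb R^\Omega$. Its closure $A$ in the compact space $[-\infty,\infty]^\Omega$ is the *action space*. For finite $F\subset\Omega$, the closure of the projection of $\Lambda$ on $\mathbb R^F$ is denoted by $\Lambda_F$.

Thus an action is identified with its vector of losses. Convexity accounts for randomization, and making the set increasing adds only dominated actions. Adding a fixed vector to all losses merely translates the risks, so we assume that $-\mathbf 1\in\Lambda$. A vector $y\in(-\infty,\infty]^\Omega$ belongs to $A$ exactly when its restriction belongs to $\Lambda_F$ for every finite $F$ on which $y$ is finite.

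**Definition 1.2.** An *experiment* is a family of probabilities $P_\theta$ with densities $p_\theta$ relative to a complete $\sigma$-finite measure $\mu$. Put $p(x)=(p_\theta(x))_\theta$. A *rule* $\delta\in D$ is a map from the sample space to $A$ whose coordinates $\delta_\theta$ are measurable and $P_\theta$-integrable. Its risk is $R(\theta,\delta)=\int\delta_\theta\,dP_\theta$, and the *risk set* is $S=\{R(\cdot,\delta):\delta\in D\}$.

Define the *mean* of a Radon probability on $A$ coordinatewise, assigning $+\infty$ to each coordinate that is not integrable. The mean lies in $A$, because every $\Lambda_F$ is closed and convex. Hence randomized rules give no further risk vectors, and $S$ is convex and increasing.

**Definition 1.3.** The *lower boundary* $\mathrm{LB}(S)$ is the set of minimal points of the closure $\bar S$. The set $S$ is *closed from below* if $\mathrm{LB}(S)\subset S$. A rule is *admissible* if its risk is a minimal point of $S$.

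Complete classes are understood as in Ferguson (1967). A minimal complete class exists exactly when, for every rule, some admissible rule is as good as it. The class then consists of the admissible rules.

**Definition 1.4.** For weights $\pi$ and $m$ put
$$g(\pi)=\sup_{l\in\Lambda}(-\pi\cdot l),\qquad H(m)=\sup_{r\in S}(-m\cdot r).$$
An action attaining the first supremum is *optimal* for $\pi$. A risk vector attaining the second, or a rule with that risk, is *Bayes* for $m$.

On prior distributions, $-g$ and $-H$ are the Bayes risks without and with data. Both $g$ and $H$ are sublinear and lower semicontinuous, and $|\pi|\le g(\pi)\le\infty$.

**Definition 1.5.** A finite set $F$ is *regular* if $\Lambda_F$ contains no straight line. Equivalently, $g$ is finite on a nonempty open subset of $\mathbb R^F$. The loss is *regular* if each $\theta$ belongs to a regular set.

By subadditivity, a finite union of regular sets is regular. For finite $\Omega$, regularity therefore says only that $\Lambda$ contains no line, that is, no bet at fixed odds can be taken on either side in unlimited amounts.

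**Definition 1.6.** The loss is *doubling on* the finite set $F$ if there is a constant $C_F$ such that
$$g(m\pi)\le C_F\,g(\pi)\tag{1.1}$$
for all $m\in[\frac12,2]^F$ and all weights $\pi$ supported in $F$. It is *doubling* if this holds for every finite $F$.

Equivalently, $m\Lambda_F\subset C_F\Lambda_F$ for these $m$. The condition does not depend on how the normalization $-\mathbf 1\in\Lambda$ is made. Indeed, two choices give functions that differ by a linear function and both dominate $|\pi|$, so they are comparable on $\mathbb R^F$.

If $\Omega=F$ and $g$ is finite on $T$, it suffices to check (1.1) on $T$. To see this, compare $m\pi+\varepsilon\mathbf 1$ with $\pi+\varepsilon\mathbf 1$, and let $\varepsilon\downarrow0$ using lower semicontinuity and subadditivity.

**Definition 1.7.** Let $\Omega=\{1,\dots,k\}$ with $k\ge2$, and suppose that $p(x)\in T$ for all $x$. Put $Z_i(\pi)=(\pi_i/\pi_j)_{j\ne i}$. The experiment is *dominatedly varying* if there are positive constants $t$ and $C$ such that
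$$P_i\{Z_i(p)\in W\}\le C\,P_i\{Z_i(p)\in 2W\}\tag{1.2}$$
for every $i$ and every increasing Borel set $W\subset(0,\infty)^{k-1}$ that omits the point $(t,\dots,t)$.

For $k=2$ this says that each of the two likelihood ratios is either bounded or has a dominatedly varying tail in the usual sense (Bingham, Goldie and Teugels (1987)).

## 2. Main Theorems.

Our results are Theorem 2.7, which characterizes the losses, and Theorem 2.10, which characterizes the experiments.

The theory of Wald (1950) and Le Cam (1955) requires a lower bound on the loss. So do the recent general complete class theorems of Schervish, Seidenfeld, Stern and Kadane (2020) and Duanmu and Roy (2021).

The closest precedent for Theorem 2.7 is in mathematical finance. Maximizing a utility $u$ in a complete market is a two-state problem with loss vectors $(a,-u(a))$. Kramkov and Schachermayer (1999) showed that optimal investments exist in all markets with finite value exactly when $u$ has asymptotic elasticity less than one. This is a doubling condition on the conjugate of $u$; see also Schachermayer (2001). For smooth two-state losses of this form, the equivalence of doubling and attainment is essentially theirs. We also borrow their device of making a dual function stop being finite while its slope is still bounded. In several dimensions, Deelstra, Pham and Touzi (2001) and Campi and Owen (2011) use related growth conditions as sufficient conditions. Csiszár and Matúš (2012) analyze nonattainment in a fixed moment problem.

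The main work below is the necessity of the conditions for any number of states. With three or more states, removing a point or a ray from the lower boundary need not destroy completeness. One has to remove every admissible point below the risk of some rule.

We use the standard facts on convex functions in Rockafellar (1970). The first lemma collects routine consequences of separation. For finite $\Omega$, its last assertion is contained in Chaganty (1986).

**Lemma 2.1.**

(a) $H(m)=\int g(mp(x))\,\mu(dx)$. A rule is Bayes for $m$ if and only if its action is optimal for $mp(x)$ almost everywhere.

(b) $\bar S=\{r:-m\cdot r\le H(m)\text{ for every weight }m\}$.

(c) $\mathrm{LB}(S)\neq\emptyset$ if and only if for each $\theta$ there is a weight $m$ with $m_\theta>0$ and $H(m)<\infty$. In that case every point of $\bar S$ lies above a point of $\mathrm{LB}(S)$.

**Proof.** Every rule satisfies $-mp(x)\cdot\delta(x)\le g(mp(x))$ almost everywhere. Conversely, let $F$ be the support of $m$, and choose $l^1=-\mathbf 1,l^2,\dots$ in $\Lambda$ whose restrictions are dense in $\Lambda_F$. At each $x$ use the best of $l^1,\dots,l^n$ for $mp(x)$, and apply monotone convergence. This proves (a). Part (b) is the Hahn–Banach theorem, since $S$ is convex and increasing.

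If $z\in\mathrm{LB}(S)$, then $z-\mathbf 1_{\{\theta\}}$ violates one of the inequalities in (b), while $z$ satisfies it. The corresponding weight has $m_\theta>0$ and $H(m)<\infty$. Conversely, such weights bound each coordinate from below on $\{y\in\bar S:y\le r\}$. For $r\in\bar S$ this set is therefore nonempty and compact, and Zorn's lemma gives it a minimal point. ∎

The next lemma combines Le Cam's compactness argument with uniform integrability. Closure criteria of the same kind appear in Olech (1969) and Kramkov and Schachermayer (2003).

**Lemma 2.2.** Suppose that each $\theta$ belongs to a finite set $F$ such that $H(m)<\infty$ for all weights with support exactly $F$. Then $S$ is closed.

**Proof.** Let $(\delta^\beta)$ be a net of rules whose risks converge to $r\in\mathbb R^\Omega$. Pass to a subnet along which $f(\delta^\beta)$ has a weak* limit $\Phi f$ in $L^\infty(\mu)$ for every $f\in C(A)$. The map $\Phi$ is linear and positive, and $\Phi1=1$.

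By the lifting theorem (Ionescu Tulcea and Ionescu Tulcea (1969)), representatives of the classes in $L^\infty(\mu)$ can be chosen by a positive linear map that preserves constants. The Riesz representation theorem then gives Radon probabilities $\nu_x$ on $A$ such that $x\mapsto\int f\,d\nu_x$ represents $\Phi f$. Let $\delta(x)$ be the mean of $\nu_x$.

Fix $\theta$ and a corresponding set $F$. The functions
$$\psi_\beta=\mathbf 1_Fp\cdot\delta^\beta+g(\mathbf 1_Fp)$$
are nonnegative almost everywhere, and their integrals are eventually bounded by some $b$. Given $\varepsilon>0$, put $m=\mathbf 1_F+\varepsilon^{-1}\mathbf 1_{\{\theta\}}$. The inequality $-mp\cdot\delta^\beta\le g(mp)$ gives
$$p_\theta(\delta^\beta_\theta)^-\le\varepsilon\psi_\beta+\varepsilon g(mp).\tag{2.1}$$
Since $g(mp)$ is integrable, we can choose $M$ so that the integral of $(\varepsilon g(mp)-Mp_\theta)^+$ over $\{p_\theta>0\}$ is at most $\varepsilon$. Then eventually
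$$\int\max(\delta_\theta^\beta,-M)\,dP_\theta\le R(\theta,\delta^\beta)+\varepsilon(b+1).$$
Truncate the integrand from above, pass to the limit in $\beta$, and remove the truncation by monotone convergence. We obtain
$$\iint\max(a_\theta,-M)\,\nu_x(da)\,P_\theta(dx)\le r_\theta+\varepsilon(b+1).$$
The same procedure applied to (2.1) shows that $a_\theta^-$ has a finite double integral. Hence $\delta$ is a rule and $R(\cdot,\delta)\le r$. Since $S$ is increasing, $r\in S$. ∎

The following lemma is the source of all our general counterexamples.

**Lemma 2.3.** Let $S\subset\mathbb R^k$ be nonempty, convex and increasing, and define $H$ as in Definition 1.4. Suppose that $m^0\in T$ belongs to $\{H<\infty\}$ but not to its interior. Suppose also that, for some neighborhood $U$ of $m^0$, the points of $S$ that are Bayes for some $m\in U$ form a bounded set, possibly empty. Put
$$N=\{y:\ m^0\cdot y=0,\text{ and }m\cdot y\ge0\text{ whenever }H(m)<\infty\}.$$
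Then at least one of the following holds.

(a) There are $\varepsilon>0$ and $s_n\in S$ such that $m^0\cdot s_n\to-H(m^0)$ and no minimal point of $S$ is within distance $\varepsilon$ of any $s_n$.

(b) There are weights $m_n$ with $|m_n|=1$ and $H(m_n)<\infty$ such that
$$H(m^0)+H(m_n)-H(m^0+m_n)\to0.\tag{2.2}$$
They converge to a weight $m$ that is orthogonal to $N$ and is not a multiple of $m^0$.

**Proof.** The convex cone $\{H<\infty\}$ has a supporting hyperplane at $m^0$, so $N\ne\{0\}$. Take $y\ne0$ in the relative interior of $N$. Choose $z_n\in S$ with $m^0\cdot z_n\to-H(m^0)$, and then $t_n\ge1$ with $|z_n+t_ny|\ge n$. By separation, $z_n+t_ny\in\bar S$. Therefore
$$s_n=z_n+t_ny+n^{-1}\mathbf 1\in S,\qquad m^0\cdot s_n\to-H(m^0).$$

Suppose that (a) fails. Along a subsequence there are then minimal points $r_n$ of $S$ with $r_n-s_n\to0$. Each $r_n$ is a boundary point of $S$, so it is Bayes for some $m_n$ with $|m_n|=1$. We may assume that $m_n\to m$. If $m$ were a multiple of $m^0$, a multiple of $m_n$ would eventually lie in $U$. This is impossible because $|r_n|\to\infty$.

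From $m_n\cdot r_n\le m_n\cdot z_n$ we get $t_n\,m_n\cdot y\le o(1)$, so $m\cdot y\le0$. But $m$ is nonnegative on $N$, and $y$ is relatively interior to $N$. Hence $m$ vanishes on $N$. Finally, the left side of (2.2) lies between $0$ and $H(m^0)+m^0\cdot r_n$, which tends to zero. ∎

In the next three lemmas $\Omega=\{1,\dots,k\}$ and the loss is regular. Let $B\subset T$ be the interior of $\{g<\infty\}$, and let $K$ be its closure in $\mathbb R^k$. Then $B+K\subset B$. On $B$ the function $g$ is continuous and almost everywhere differentiable. The optimal actions for $\pi\in B$ are the negatives of the subgradients of $g$ at $\pi$. They are bounded as $\pi$ ranges over a compact subset of $B$, and they are unique at points of differentiability.

We say that the loss *splits* if, for some nonempty proper subset $J$ of $\Omega$,
$$g(\pi)=g(\mathbf 1_J\pi)+g(\mathbf 1_{J^c}\pi)\qquad(\pi\in B).\tag{2.3}$$

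**Lemma 2.4.** Let $m$ be a nonconstant weight with $mK\subset K$. Suppose that

(a) $g(\pi+m\pi)=g(\pi)+g(m\pi)$ for all $\pi\in B$, and

(b) $c\cdot m\rho=0$ whenever $\rho\in K$, $c\cdot\rho=0$, and the linear functional $c$ is nonnegative on $K$.

Then the loss splits.

**Proof.** Let $J$ be the set on which $m$ is largest, and put $e=\mathbf 1_J$ and $v=\mathbf 1+m$. Then $vB\subset B$, and $(v/\max v)^j\to e$ as $j\to\infty$. In particular $eK\subset K$.

By (a), an action optimal for $v\pi$ is also optimal for $\pi$. For almost every $\pi\in B$, the function $g$ is differentiable at all the points $v^j\pi$, $j\ge0$. These points then share a single optimal action. Passing to the limit, that action is optimal for $e\pi$ as well. Thus $g(e\pi)<\infty$ and
$$g(\pi+s\,e\pi)=g(\pi)+s\,g(e\pi)\qquad(s\ge0)\tag{2.4}$$
for almost every $\pi\in B$. The convex function $\pi\mapsto g(e\pi)$ is finite on a dense subset of $B$, so it is finite and continuous on $B$. Hence (2.4) holds throughout $B$.

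Fix $\pi\in B$ and put $\pi_s=\mathbf 1_{J^c}\pi+s\,e\pi$. We claim that $\pi_s\in B$ for $0<s\le1$. Otherwise some such $\pi_s$ lies on the boundary of $K$. There is then a functional $c\ne0$, nonnegative on $K$, with $c\cdot\pi_s=0$. Repeated use of (b) gives $c\cdot v^j\pi_s=0$ for all $j$, and so $c\cdot e\pi_s=0$. It follows that $c\cdot\pi=0$, which is impossible at an interior point of $K$.

Applying (2.4) at $\pi_s$ gives $g(\pi)=g(\pi_s)+(1-s)g(e\pi)$. Let $s\downarrow0$. Lower semicontinuity gives one inequality in (2.3), and subadditivity gives the other. ∎

Let $\lambda$ be a nonzero Borel measure on $B$ with $\int g\,d\lambda<\infty$. It is $\sigma$-finite, and $\int|\pi|\,d\lambda<\infty$. Let $S_\lambda$ be the set of absolutely convergent integrals $\int\pi\delta(\pi)\,\lambda(d\pi)$, where $\delta:B\to\Lambda$ is measurable. Up to a scaling of the coordinates, this is the risk set of the experiment whose $i$th density is proportional to $\pi_i$. By Lemma 2.1, the function $H$ belonging to $S_\lambda$ is
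$$H_\lambda(m)=\int g(m\pi)\,\lambda(d\pi).$$
The next lemma is the central construction.

**Lemma 2.5.** If the loss is regular and not doubling, there is such a measure $\lambda$, with atoms dense in $B$, for which $S_\lambda$ satisfies the hypotheses of Lemma 2.3 with $m^0=\mathbf 1$.

**Proof.** Put $U_0=[\frac12,2]^k$ and $\Sigma=\{m\ge0:mK\subset K\}$. The set $\Sigma$ is closed and is stable under products. Each $m\in\Sigma\cap T$ maps $B$ into $B$.

Let $(\pi^n)$ be dense in $B$. The set $(U_0\cap\Sigma)\pi^n$ is compact in $B$, so the actions optimal at its points have norm at most some $b_n$. Let $\lambda_0$ give mass $w_n>0$ to $\pi^n$, where
$$\sum_n w_n\big(g(\pi^n)+b_n|\pi^n|\big)<\infty.$$
For every $\lambda\ge\lambda_0$ we have $\{H_\lambda<\infty\}\subset\Sigma$. Also, by Lemma 2.1(a), the integral $\int|\pi\delta(\pi)|\,d\lambda_0$ is bounded uniformly over the rules $\delta$ that are Bayes for some $m\in U_0$.

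Suppose that $B\ne T$. If $\Sigma$ contained a neighborhood of $\mathbf 1$, it would contain $T$, and this would force $B=T$. So $\lambda=\lambda_0$ and $U=U_0$ have the required properties.

From now on let $B=T$. For $m\in T$ put
$$\gamma(m)=\sup_{\pi\in T}\frac{g(m\pi)}{g(\pi)},\qquad\Gamma=\{m\in T:\gamma(m)<\infty\}.$$
The function $\gamma$ is sublinear and submultiplicative. Hence $\Gamma$ is a convex cone that contains $\mathbf 1$ and is stable under products. Let $\Gamma^\circ$ be its relative interior and $\bar\Gamma$ its closure in $T$. By convexity, $\gamma$ is bounded on compact subsets of $\Gamma^\circ$.

If $\mathbf 1$ were interior to $\bar\Gamma$ in $\mathbb R^k$, it would be interior to $\Gamma$. Then $\Gamma=T$, and the loss would be doubling. Thus $\mathbf 1$ is not interior to $\bar\Gamma$.

The linear span of $\Gamma$ is a subalgebra of $\mathbb R^k$ containing $\mathbf 1$. It therefore consists of the vectors that are constant on the blocks of some partition of $\Omega$. Its strictly positive elements form a group $G$, with a Haar measure $h$. The set $\Gamma^\circ$ is open in $G$, and $\bar\Gamma\subset G$. Moreover,
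$$\Gamma^\circ\bar\Gamma\subset\Gamma^\circ.\tag{2.5}$$
Indeed, $\Gamma^\circ\Gamma$ is an open subset of $G$ contained in $\Gamma$, so it lies in $\Gamma^\circ$. For $v\in\Gamma^\circ$ and $m\in\bar\Gamma$, write $vm=(vm/m')m'$ with $m'\in\Gamma$ so close to $m$ that $vm/m'\in\Gamma^\circ$.

Call $\pi\in T$ *good* if $g$ is differentiable at $v\pi$ for $h$-almost all $v\in G$. By Fubini's theorem, almost every $\pi$ is good. Positive multiples of good points are good. Put $d(\rho)=|\rho\nabla g(\rho)|$ where the gradient exists, and $d(\rho)=0$ elsewhere.

Let $Q\subset T\setminus\bar\Gamma$ be compact and convex, and let $\eta>0$. We claim that there is a measure $\kappa(Q,\eta)$, carried by finitely many good points, with
$$\int g\,d\kappa=\eta,\qquad\int g(m\pi)\,\kappa(d\pi)\ge1\quad(m\in Q).\tag{2.6}$$
The functions $m\mapsto g(m\pi)/g(\pi)$, with $\pi$ good, are continuous and convex. Their supremum is infinite at every point of $Q$. By compactness, finitely many of them have maximum greater than $1/\eta$ on $Q$. By the theorem of the alternative for convex inequalities (Rockafellar (1970), Theorem 21.1), some convex combination of these is at least $1/\eta$ on $Q$. If its coefficients are $\alpha_j$ and its points are $\pi_j$, give $\pi_j$ the mass $\eta\alpha_j/g(\pi_j)$. This proves (2.6).

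List the closed balls in $T\setminus\bar\Gamma$ with rational center and radius as $Q_1,Q_2,\dots$, each occurring infinitely often. Let $Q_n'$ be a slightly larger concentric closed ball in $T\setminus\bar\Gamma$. We shall take $\lambda=\lambda_0+\sum_{n\ge1}\lambda_n$, where
$$\sum_n\int g\,d\lambda_n<\infty,\qquad\int g(m\rho)\,\lambda_n(d\rho)\ge1\quad(m\in Q_n).\tag{2.7}$$
Then $H_\lambda(\mathbf 1)<\infty$ and $H_\lambda=\infty$ on $T\setminus\bar\Gamma$. So $\mathbf 1$ is not interior to $\{H_\lambda<\infty\}$, and it remains only to control the Bayes rules for $m\in\bar\Gamma$ near $\mathbf 1$. There are two cases.

*Case 1: For each compact $E\subset\Gamma^\circ$ there is a constant $C(E)$ such that*
$$\int_E d(v\pi)\,h(dv)\le C(E)\,g(\pi)\quad\text{for all good }\pi.$$

Take $U=U_0$. Since $\mathbf 1$ is in the closure of $\Gamma^\circ$, there is a compact set $E_n\subset\Gamma^\circ$ with $h(E_n)>0$ and $E_nQ_n\subset Q_n'$. By (2.5), the set $E_n^*=E_n(U\cap\bar\Gamma)$ is a compact subset of $\Gamma^\circ$. Choose $\eta_n>0$ with
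$$\eta_n\Big(\sup_{E_n}\gamma+\frac{C(E_n^*)}{h(E_n)}\Big)\le2^{-n}.$$
Form the product of the normalized restriction of $h$ to $E_n$ with $\kappa(Q_n',\eta_n)$. Let $\lambda_n$ be its image under $(v,\pi)\mapsto v\pi$. Then (2.7) holds.

If $\delta$ is Bayes for $m\in U\cap\bar\Gamma$, then $\delta(\rho)=-\nabla g(m\rho)$ for $\lambda_n$-almost all $\rho$. By the invariance of $h$,
$$\int|\rho\delta(\rho)|\,d\lambda_n\le2\int d(m\rho)\,d\lambda_n\le2^{1-n}.$$
Summing over $n$ shows that the Bayes points are bounded.

*Case 2: For some compact $E\subset\Gamma^\circ$ there is no such constant.*

Choose a compact neighborhood $U\subset U_0$ of $\mathbf 1$ so small that the compact set
$$E'=\{v/m:v\in E,\ m\in U\cap G\}$$
lies in $\Gamma^\circ$. By homogeneity, there are good points $\xi_n$ with
$$g(\xi_n)=2^{-n},\qquad\int_Ed(v\xi_n)\,h(dv)\ge1.$$
Let $\lambda_n$ be the sum of $\kappa(Q_n,2^{-n})$ and the image of $h|_{E'}$ under $v\mapsto v\xi_n$. Since $\gamma$ is bounded on $E'$, (2.7) holds.

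Suppose that $\delta$ is Bayes for $m\in U\cap\bar\Gamma$. Since $mE'\supset E$, we have
$$\int|\rho\delta(\rho)|\,d\lambda_n\ge\tfrac12\int_{E'}d(mv\xi_n)\,h(dv)\ge\tfrac12$$
for every $n$. This contradicts the integrability of $\rho\delta(\rho)$. So no weight in $U$ has a Bayes rule, and the set of Bayes points is empty. ∎

**Lemma 2.6.** Suppose that the loss is regular, is not doubling, and does not split. Then the set $S_\lambda$ of Lemma 2.5 satisfies conclusion (a) of Lemma 2.3.

**Proof.** Otherwise conclusion (b) holds, with a nonconstant limit $m$. Since $m_n\in\Sigma$, we have $mK\subset K$.

The left side of (2.2) is the integral of the nonnegative function $g(\pi)+g(m_n\pi)-g(\pi+m_n\pi)$. This function therefore tends to zero at every atom $\pi$ of $\lambda$. Now $g$ is continuous at $\pi+m\pi\in B$ and lower semicontinuous at $m\pi$. Together with subadditivity, this gives hypothesis (a) of Lemma 2.4 at the atoms. In particular, the convex function $\pi\mapsto g(m\pi)$ is finite on a dense subset of $B$, and hence continuous on $B$. So hypothesis (a) holds on all of $B$.

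Let $c$ and $\rho$ be as in hypothesis (b) of Lemma 2.4. Since $\{H_\lambda<\infty\}\subset\Sigma$, the vector $c\rho$ belongs to $N$. Thus $c\cdot m\rho=0$. By Lemma 2.4 the loss splits, contrary to assumption. ∎

We can now characterize the losses for which the elementary theorems are valid.

**Theorem 2.7.** *Let $\Omega$ be arbitrary and let the loss be regular. The following are equivalent.*

(i) *The loss is doubling.*

(ii) *In every experiment with $\mathrm{LB}(S)\ne\emptyset$, the risk set is closed.*

(iii) *In every such experiment, the risk set is closed from below.*

(iv) *Every such experiment has a minimal complete class.*

(v) *In every such experiment the minimax theorem holds for every choice of origin. That is, for each $b\in\mathbb R^\Omega$ there is a rule $\delta_0$ with*
$$\sup_\theta\,[R(\theta,\delta_0)-b_\theta]=\sup_\pi\inf_\delta\sum_\theta\pi_\theta[R(\theta,\delta)-b_\theta],\tag{2.8}$$
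*where $\pi$ ranges over the prior distributions with finite support.*

*Under these conditions, the minimal complete class consists of the rules whose risks lie in $\mathrm{LB}(S)$.*

**Proof.** (i) ⇒ (ii). Given $\theta$, Lemma 2.1(c) provides a weight $m$ with $m_\theta>0$ and $H(m)<\infty$. By repeated use of (1.1) in Lemma 2.1(a), $H$ is finite at every weight with the same support. Lemma 2.2 now applies. The final assertion of the theorem follows from (ii) and (iv).

(ii) ⇒ (v). Let $v$ be the right side of (2.8). By Lemma 2.1(c), $v>-\infty$. If $v=\infty$, every rule satisfies (2.8). Otherwise Lemma 2.1(b) gives $b+v\mathbf 1\in\bar S=S$.

(v) ⇒ (iii). If $b\in\mathrm{LB}(S)$, the right side of (2.8) is at most zero. So $R(\cdot,\delta_0)\le b$, and $b\in S$.

(iii) ⇒ (iv). This follows from the last assertion of Lemma 2.1.

(iv) ⇒ (i). Suppose that the loss is not doubling. Every finite set lies in a regular set, so doubling fails on some regular set. Let $F$ be a minimal regular set on which it fails, and use the notation of Lemmas 2.4–2.6 for the loss $\Lambda_F$.

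This loss does not split. If (2.3) held, $g$ would be finite on the projections of $B$, so $J$ and $F\setminus J$ would be regular. By minimality the loss would be doubling on both. Then $g$ would be finite at all strictly positive weights on each part, so that $B=T$. Now (2.3) would give (1.1) on $F$.

Let $\lambda$ and $(s_n)$ be given by Lemma 2.6. Choose $\pi^*\in B$ at which $g$ is differentiable, and let $a^*\in\Lambda_F$ be its optimal action. Put $\alpha=\pi^*+\int\pi\,d\lambda$. Define an experiment on $B\cup\{*\}$, with $\mu$ the completion of $\lambda$ plus a unit mass at $*$, by
$$p_i(\pi)=\pi_i/\alpha_i,\quad p_i(*)=\pi_i^*/\alpha_i\quad(i\in F),\qquad P_\theta\{*\}=1\quad(\theta\notin F).$$

We first check that $\mathrm{LB}(S)\ne\emptyset$. We have $H(\alpha)=H_\lambda(\mathbf 1)+g(\pi^*)<\infty$. For $\theta\notin F$, regularity gives a weight $\rho$ with $\rho_\theta>0$ and $g(\rho)<\infty$. For small $\varepsilon>0$,
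$$H(\alpha+\varepsilon\mathbf 1_{F^c}\rho)\le H_\lambda(\mathbf 1)+g(\pi^*-\varepsilon\mathbf 1_F\rho)+\varepsilon g(\rho)<\infty.$$
So Lemma 2.1(c) applies.

Next we define rules $\delta_n$. On $B$, the coordinates of $\delta_n$ in $F$ realize $s_n$, and its other coordinates are $+\infty$. This is allowed because $P_\theta(B)=0$ for $\theta\notin F$. At $*$, the rule $\delta_n$ uses an element of $\Lambda$ whose restriction $a_n$ to $F$ tends to $a^*$.

If (iv) holds, there is an admissible rule $\delta_n'$ as good as $\delta_n$. Let $r_n\in S_\lambda$ be the integral of $\pi\delta_n'(\pi)$ over $B$, and let $a_n'$ be the restriction of $\delta_n'(*)$ to $F$. The point $r_n$ is minimal in $S_\lambda$, because changing a rule on $B$ does not affect its risk outside $F$. Also,
$$r_n+\pi^*a_n'\le s_n+\pi^*a_n.\tag{2.9}$$
The sum of the coordinates on the right tends to $-H_\lambda(\mathbf 1)-g(\pi^*)$. On the left, $\mathbf 1\cdot r_n\ge-H_\lambda(\mathbf 1)$ and $\pi^*\cdot a_n'\ge-g(\pi^*)$. Hence the difference between the two sides of (2.9) tends to zero, and $\pi^*\cdot a_n'\to-g(\pi^*)$.

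Since $g$ is finite near $\pi^*$, the sequence $(a_n')$ is bounded. All its limit points are optimal for $\pi^*$, so $a_n'\to a^*$. Therefore $r_n-s_n\to0$, which contradicts Lemma 2.6. ∎

**Example 2.8.** If the loss is bounded from below in each state, then $g(\pi)\le C|\pi|$ on each finite $F$. The loss is thus regular and doubling, and $\mathrm{LB}(S)$ is never empty. This is the classical case.

For an unbounded example, divide $\Omega$ into a null hypothesis $\Omega_0$ and an alternative $\Omega_1$. The statistician reports a strength of evidence $a>0$, with loss $a-2$ on $\Omega_0$ and $-1-\log a$ on $\Omega_1$. Let $s$ and $t$ be the masses that $\pi$ gives to $\Omega_0$ and $\Omega_1$. Then $g(\pi)=2s+t\log(t/s)$, and
$$g(m\pi)\le4(s+t)+2t\log^+(t/s)\le6g(\pi)\qquad(\tfrac12\le m\le2).$$
So all the conclusions of Theorem 2.7 hold whenever each alternative has finite Kullback–Leibler divergence from some finite mixture of null distributions.

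**Example 2.9.** Let $k=3$, and let the loss be generated by the vectors $(a,-a,a^2)$, $a\in\mathbb R$. It is regular. After subtracting $\mathbf 1$ from the losses,
$$g(\pi)=|\pi|+\frac{(\pi_1-\pi_2)^2}{4\pi_3}.$$
Comparing $(1,1,\varepsilon)$ with $(2,1,\varepsilon)$ shows that the loss is not doubling.

Here a bad experiment can be written down. Let $P_1=P_2$ be normal with mean $0$ and variance $2$, and let $P_3$ be standard normal. The rule $a\equiv0$ is Bayes for $\mathbf 1$, so $\mathrm{LB}(S)\ne\emptyset$. Any rule as good as $a\equiv1$ has $E_1a=1$, and hence $E_3a^2>0$. But $\int p_1^2/p_3=\infty$, so the infimum of $E_3a^2$ subject to $E_1a=1$ is zero. No admissible rule is as good as $a\equiv1$.

This failure cannot be detected in any two-state subproblem. The loss is doubling on $\{1,3\}$ and on $\{2,3\}$. On $\{1,2\}$ it is a half-plane. The risk set of that subproblem is the same half-plane if $P_1=P_2$, and it has empty lower boundary otherwise. The half-plane thus satisfies (ii)–(v) without being doubling, which also shows that regularity cannot be omitted from Theorem 2.7.

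We now fix the experiment and let the loss vary. For $\Omega=\{1,\dots,k\}$, call a loss *moderate* if $g$ is finite on $T$. This means that every strictly positive prior has finite Bayes risk in the problem without data.

**Theorem 2.10.** *Let $\Omega=\{1,\dots,k\}$ with $k\ge2$, and let $p(x)\in T$ for all $x$. The following are equivalent.*

(i) *The experiment is dominatedly varying.*

(ii) *For every moderate loss with $\mathrm{LB}(S)\ne\emptyset$, the risk set is closed.*

(iii) *For every such loss there is a minimal complete class.*

**Proof.** (i) ⇒ (ii). Define
$$\varphi_i(z)=\inf\{g(\rho):\rho\in T,\ \rho_i=1,\ Z_i(\rho)\ge z\}.$$
This function is finite, nonnegative, nondecreasing and upper semicontinuous. We claim that, for $\pi\in T$,
$$\max_i\pi_i\varphi_i(Z_i(\pi))\le g(\pi)\le\sum_i\pi_i\varphi_i(kZ_i(\pi)).\tag{2.10}$$
The first inequality is immediate. For the second, take any $\rho^1,\dots,\rho^k\in T$ with $\rho_i^i=\pi_i$ and $\rho^i_j\le\pi_j/k$ for $j\ne i$. The map
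$$c\mapsto\Big(1-\sum_{i\ne j}c_i\rho_j^i/\pi_j\Big)_j$$
is a contraction of $[0,1]^k$ into itself. Its fixed point satisfies $\pi=\sum c_i\rho^i$, so $g(\pi)\le\sum g(\rho^i)$. Taking infima proves (2.10).

Write $Y_i=Z_i(p)$. Adding the weights given by Lemma 2.1(c), we find $m\in T$ with $H(m)<\infty$. The first inequality in (2.10) then shows that $E_i\varphi_i(bY_i)<\infty$ for some $b>0$ and all $i$.

For $u\ge u_0=\varphi_i(2bt,\dots,2bt)$, the increasing set $W=\{z:\varphi_i(2bz)>u\}$ omits $(t,\dots,t)$. Also $2W=\{z:\varphi_i(bz)>u\}$. Integrating (1.2) over $u$ gives
$$E_i\varphi_i(2bY_i)\le u_0+C\,E_i\varphi_i(bY_i).$$
By iteration, $E_i\varphi_i(bY_i)$ is finite for every $b>0$. The second inequality in (2.10) shows that $H$ is finite on $T$, and Lemma 2.2 applies.

(ii) ⇒ (iii). This follows from Lemma 2.1(c).

(iii) ⇒ (i). Suppose that (i) fails. After renumbering the states, there are increasing Borel sets $W_n$ omitting $(n,\dots,n)$ such that
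$$P_1\{Y_1\in W_n\}>n^2P_1\{Y_1\in2W_n\}.$$
Put $c_n=n/P_1\{Y_1\in W_n\}$ and
$$g_n(\pi)=c_n\sup_{z\in W_n}\Big(\pi_1-\sum_{j>1}z_j\pi_j\Big)^+,\qquad f_n(m)=\int g_n(mp)\,d\mu.$$
Each $g_n$ is sublinear and lower semicontinuous, and $0\le g_n(\pi)\le c_n\pi_1$. On $T$ it vanishes unless $Z_1(\pi)\in W_n$, and it is at least $c_n\pi_1/k$ when $Z_1(\pi)\in kW_n$. Hence
$$f_n(1,2,\dots,2)\le1/n,\qquad f_n(k,1,\dots,1)\ge n.\tag{2.11}$$
Also, $f_n(m)/m_1$ is a nondecreasing function of $Z_1(m)$.

Pass to a subsequence along which $f_n$ converges in $[0,\infty]$ at every rational point of $T$. Then multiply the $g_n$ by positive constants that tend to zero so slowly that each of the countably many infinite limits remains infinite. Now $f_n$ tends to $0$ or to $\infty$ at every rational point.

Let $O$ be the interior of the convex set $\{m\in T:f_n(m)\to0\}$, and let $\bar O$ be its closure in $T$. By (2.11) and monotonicity, $O$ is neither empty nor all of $T$. By convexity, $f_n\to0$ uniformly on compact subsets of $O$.

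We claim that $f_n(m)\to\infty$ for $m\in T\setminus\bar O$. Suppose instead that $f_n(m)$ is bounded along a subsequence. The same is then true at each point of the open set
$$\{sm+(1-s)m':m'\in O,\ 0<s<1\}.$$
So the limit is zero at the rational points of this set, and by convexity at all its points. This forces $m\in\bar O$, a contradiction.

Choose $m^0\in\bar O\setminus O$ and a compact neighborhood $U\subset T$ of $m^0$. Put $\tau_j=(j/(j+1),1,\dots,1)$. By monotonicity, $\tau_j\bar O\subset O$. Choose $\eta_j\in(0,1)$ such that the compact set
$$L_j=\{\tau_jmu:\ m\in U\cap\bar O,\ u\in[1-\eta_j,1+\eta_j]^k\}$$
lies in $O$. Then choose $n_1<n_2<\cdots$ with $f_{n_j}\le2^{-j}\eta_j$ on $L_j$. With $\|\cdot\|$ the Euclidean norm, define
$$g(\pi)=\sqrt k\,\|\pi\|+\sum_jg_{n_j}(\tau_j\pi).\tag{2.12}$$

This function is sublinear, lower semicontinuous and at least $|\pi|$. It is therefore the function of Definition 1.4 for the loss
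$$\Lambda=\{l:-\pi\cdot l\le g(\pi)\text{ for all }\pi\ge0\}.$$
Since $W_n$ omits $(n,\dots,n)$, the sum in (2.12) is locally finite on $T$. So the loss is moderate. We have
$$H(m)=\sqrt k\int\|mp\|\,d\mu+\sum_jf_{n_j}(\tau_jm).$$
This is finite on $U\cap\bar O$. If $m\in T\setminus\bar O$, then $\tau_Jm\notin\bar O$ for some $J$, and for $j\ge J$ we have $f_{n_j}(\tau_jm)\ge f_{n_j}(\tau_Jm)\to\infty$. So $H(m)=\infty$. Thus $\mathrm{LB}(S)\ne\emptyset$, and $m^0$ is not interior to $\{H<\infty\}$.

Let $\delta$ be Bayes for $m\in U\cap\bar O$. For almost every $x$, the vector $-\delta(x)$ is a sum of subgradients of the terms of (2.12) at $\rho=mp(x)$. A subgradient $w$ of a nonnegative convex function $q$ at $\rho$ satisfies
$$\eta|\rho_iw_i|\le q(\rho+\eta\mathbf 1_{\{i\}}\rho)+q(\rho-\eta\mathbf 1_{\{i\}}\rho).$$
Apply this to the $j$th term with $\eta=\eta_j$, and integrate. We obtain
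$$m_i|R(i,\delta)|\le\sqrt k\,m_i+\sum_j2^{1-j}.$$
The Bayes points for weights in $U$ are therefore bounded, and Lemma 2.3 applies.

Suppose that its conclusion (b) holds. Every term of (2.12) is subadditive, so the first term and (2.2) give, in the limit,
$$\int\big(\|m^0p\|+\|mp\|-\|(m^0+m)p\|\big)\,d\mu=0.$$
Since $p(x)\in T$, this forces $m$ to be a multiple of $m^0$, a contradiction.

So conclusion (a) holds. If $r_n\in S$ and $r_n\le s_n$, then
$$0\le m^0\cdot(s_n-r_n)\le m^0\cdot s_n+H(m^0)\to0,$$
and hence $r_n-s_n\to0$. For large $n$, therefore, no minimal point of $S$ lies below $s_n$. There is no minimal complete class. ∎

**Example 2.11.** Condition (1.2) holds whenever all likelihood ratios are bounded, because its left side vanishes for large $t$. This covers any finite set of Cauchy location parameters and any sample size.

The condition also holds for one observation from one of two exponential distributions. One likelihood ratio is then bounded, and the other has a Pareto tail.

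It fails for two normal distributions with different means and a common variance. The likelihood ratio $Y_1$ is lognormal, so $P_1\{Y_1>u\}/P_1\{Y_1>2u\}\to\infty$. Hence this experiment has a moderate loss for which the lower boundary is nonempty and no minimal complete class exists.

Finally, it fails for three exponential distributions with distinct means, although it holds for each pair. Let state $2$ have the middle mean. One coordinate of $Y_2(x)$ increases to infinity with $x$, and the other strictly decreases. For large $x_0$, the increasing set
$$W=\{z:z\ge Y_2(x)\text{ for some }x\ge x_0\}$$
omits $(t,\dots,t)$ and has positive probability. But $Y_2(x')\ge2Y_2(x)$ never holds, so $2W$ has probability zero.
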